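# From Equilibrium to Arbitrary Dynamics: A Sharp Transition for Immune-Admitting SIS Epidemics over Dense Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the immune-admitting discrete-time SIS model, a node cannot be reinfected during the step in which it recovers. Its mean-field map is known to oscillate on some graphs. We ask how complicated its behavior can be when the graph is undirected and all nodes share one infection probability $\beta$ and one recovery probability $\delta<1$. For dense stochastic block models with $\beta$ of order $1/n$, the answer changes at
$$\delta_*=\min_{u>0}\frac{2\sinh u}{e^u+u-1}\approx0.855 .$$
If $\delta\le\delta_*$, every supercritical block model settles at its endemic level as $n\to\infty$. For each fixed $\delta\in(\delta_*,1)$, any continuous inward-pointing vector field on a ball, in any dimension, is reproduced to any accuracy by the infected fractions in a suitable block model. Both statements also hold for the exact Markov chain, from suitable initial states, for exponentially long times. In particular, the mean-field map of a simple undirected graph can have positive topological entropy. We also show that the endemic fixed point is globally stable on every connected supercritical graph when $\delta\le(1-\beta)\delta_*$.

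## 1 Introduction

The SIS (susceptible-infected-susceptible) process is the simplest network model of a recurring infection. Its exact description is a Markov chain with $2^n$ states, which is commonly replaced by an $n$-dimensional mean-field model. In continuous time that model has only two behaviors: the infection disappears, or it converges to a unique endemic state [2].

In discrete time one must decide whether a node can recover and be reinfected within one step. Azizan Ruhi, Ahn and Hassibi [1] treat both conventions. When such reinfection is allowed, the mean-field map preserves order and the endemic state is globally stable (see also [3]). Stability also holds for the Euler discretization with a short sampling period [4], [5]. The other convention is called *immune-admitting* in [1]. For it, that paper gives a three-node example with $\beta=\delta=0.9$ whose orbits approach a cycle. It also shows that, for fixed rates, the endemic state is locally stable with high probability on certain random graphs of growing degree.

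We ask what else can happen once stability is lost. There is good reason to expect nothing worse than period two. On an undirected graph the Jacobian of the map has real eigenvalues at every point. Moreover, synchronous threshold and sigmoid networks with symmetric weights have only fixed points and two-cycles as attractors [6], [7]. Chaos is known for large-step discretizations of epidemic equations [8] and for two-stage contagion [9]. We know of no such example for a single SIS infection with independent transmissions and uniform rates on an undirected graph.

Our contributions are the following.

1. For every $\delta\in(\delta_*,1)$, the mean-field map on suitable dense undirected graphs approximates any prescribed inward-pointing flow on a ball. It can therefore oscillate arbitrarily slowly, and it can be chaotic.
2. The constant $\delta_*$ is sharp. For $\delta\le\delta_*$, the large-population limit of every supercritical block model has a globally stable endemic state. The same holds on every finite connected supercritical graph if $\delta\le(1-\beta)\delta_*$.
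3. On block models, the exact Markov chain obeys the same dichotomy for exponentially long times.

Realizing arbitrary dynamics inside a restricted class of models is an idea of Smale [10], developed by Poláčik [11] and Vakulenko [12]. Our reduction of weakly coupled units near a bifurcation follows Hoppensteadt and Izhikevich [13]. The specific obstacle here is that every contact acts in both directions. We overcome it by letting one part of the epidemic oscillate and modulate the rest, much as time modulation is used to break reciprocity in photonics [14].

Section 2 describes the models. Sections 3 and 4 analyze the nonlinear model and the Markov chain, and Section 5 concludes. All proofs are in the appendix.

## 2 Model Description

### 2.1 Exact Markov Chain Model

Let $G$ be a simple undirected graph on $n$ nodes, with adjacency matrix $A$ and neighborhoods $N_v$. The state is $\xi(t)\in\{0,1\}^n$, where $1$ means infected. Given $\xi(t)=X$, the nodes update independently according to
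$$\boxed{\ \mathbb P(\xi_v(t+1)=1\mid \xi(t)=X)=\begin{cases}1-(1-\beta)^{(AX)_v},&X_v=0,\\ 1-\delta,&X_v=1.\end{cases}\ }\tag{2.1}$$
Throughout, $0<\delta<1$ and $\bar\delta=1-\delta$.

### 2.2 Nonlinear Model

The mean-field map, denoted by $\widetilde\Phi$ in [1], is
$$\boxed{\ \Phi_v(x)=\bar\delta x_v+(1-x_v)\Big(1-\prod_{v'\in N_v}(1-\beta x_{v'})\Big).\ }\tag{2.2}$$
The update of a single node in state $s$ that receives *input* $u\ge0$ is
$$F(s,u)=\bar\delta s+(1-s)(1-e^{-u})=\bar\delta+(1-s)(\delta-e^{-u}).$$
Put $L_\beta(s)=-\beta^{-1}\log(1-\beta s)$ and $L_0(s)=s$. Then $\Phi$ is the case $B=\beta A$ of
$$\Psi_i(x)=F\Big(x_i,\sum_jB_{ij}L_\beta(x_j)\Big).\tag{2.3}$$

### 2.3 Block Model

A *block model* consists of positive fractions $\sigma_1,\dots,\sigma_q$ with sum one, a symmetric matrix $H\in(0,1]^{q\times q}$, and a number $b>0$. The random graph $G_n$ has $q$ classes of sizes $\sigma_in+O(1)$. Distinct nodes in classes $i$ and $j$ are joined independently with probability $H_{ij}$, and $\beta=b/n$. With $B_{ij}=bH_{ij}\sigma_j$, define
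$$\boxed{\ \Pi_i(x)=F\big(x_i,(Bx)_i\big),\qquad x\in[0,1]^q.\ }\tag{2.4}$$
This is (2.3) with $L_0$ in place of $L_\beta$. A positive matrix $B$ comes from a block model exactly when, for some positive sizes $\sigma_i$,
$$\sigma_iB_{ij}=\sigma_jB_{ji}.\tag{2.5}$$

For $x\in[0,1]^n$, let $\bar x\in[0,1]^q$ be its vector of class averages. "With high probability" refers to $G_n$ as $n\to\infty$.

**Lemma 2.1.** *With high probability, $G_n$ is connected and*
$$\sup_{x\in[0,1]^n}\big|\overline{\Phi(x)}-\Pi(\bar x)\big|=O(n^{-1/2}).$$

## 3 Analysis of the Nonlinear Model

The ratio $2\sinh u/(e^u+u-1)$ lies in $(0,1)$ and tends to $1$ at both ends of $(0,\infty)$. Its minimum $\delta_*$ is therefore attained. The numerical value of $\delta_*$ is not used below.

### 3.1 Endemic Equilibrium: $\delta\le\delta_*$

Below $\delta_*$, a node damps the relative fluctuations of its input, however large they are.

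**Lemma 3.1.** *Let $0\le\beta<1$, $\delta\le(1-\beta)\delta_*$ and $0<u<v$. If $[m,M]\subset(0,1]$ satisfies $F([m,M]\times[u,v])=[m,M]$, then $L_\beta(M)/L_\beta(m)<v/u$.*

We combine this with the standard iteration of boxes for non-monotone maps [15].

**Theorem 3.2.** *Let $B$ be nonnegative and irreducible with spectral radius $\rho(B)>\delta$. Let $0\le\beta<1$ and $\delta\le(1-\beta)\delta_*$. Then $\Psi$ has a stable positive fixed point $x^*$ that attracts every nonzero state, uniformly on compact sets. This applies to*

a) *$\Phi$ on any connected graph with $\beta\lambda_{\max}(A)>\delta$, if $\delta\le(1-\beta)\delta_*$;*

b) *$\Pi$ for any block model with $\rho(B)>\delta$, if $\delta\le\delta_*$.*

### 3.2 Arbitrary Dynamics: $\delta_*<\delta<1$

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. A continuous vector field $V$ on $\mathbb B$ is *admissible* if $\langle V(z),z\rangle<0$ for $|z|=1$. A sequence $y(t)\in\mathbb B$ *follows $V$ with step $\tau$ and accuracy $\eta$* if
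$$|y(t+1)-y(t)-\tau V(y(t))|<\tau\eta .\tag{3.1}$$
For Lipschitz $V$ and small $\tau,\eta$, such a sequence tracks a solution of $\dot z=V(z)$ over every window of $O(1/\tau)$ steps.

#### *A Canonical Family of Vector Fields*

A *trapping region* for a field $W$ is a compact set $\Omega=\{f_1\le0,\dots,f_l\le0\}$, where the $f_j$ are smooth and $\nabla f_j\cdot W<0$ on $\Omega\cap\{f_j=0\}$. A *readout* of a set is an affine map $\pi$ from that set onto $\mathbb B$ that has a continuous right inverse.

**Lemma 3.3.** *Fix an integer $k\ge2$ and a real $\kappa\ne0$. For every admissible $V$ and $\eta>0$, there are a dimension $N$, a field*
$$W_i(a)=\kappa a_i^k+(Ja)_i+h_i,\qquad a\in\mathbb R^N,\tag{3.2}$$
*a trapping region $\Omega$ and a readout $\pi$ such that $|D\pi\,W-V\circ\pi|<\eta$ on $\Omega$.*

The matrix $J$ need not be symmetric or nonnegative. We must therefore build arbitrary couplings out of undirected contacts.

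#### *Clock, Cells and Relays*

Write $e_\pm=(1,\pm1)^T$. Two classes that infect each other with weight $w$, and receive an outside input $\theta$, evolve by
$$P_{w,\theta}(x_+,x_-)=\big(F(x_+,wx_-+\theta),\,F(x_-,wx_++\theta)\big).$$

**Lemma 3.4.** *Let $\delta_*<\delta<1$.*

a) *(Clock.) For some $w>0$, the map $P_{w,0}$ has a two-cycle $(c_0,c_1)\leftrightarrow(c_1,c_0)$ with $0<c_1<c_0<1$. The point $(c_0,c_1)$ has arbitrarily small compact neighborhoods that $P_{w,0}^2$ maps into their interiors.*

b) *(Cell.) For some $w,\theta>0$, the map $P_{w,\theta}$ has a fixed point $(s_*,s_*)\in(0,1)^2$ that is isolated among the fixed points of $P_{w,\theta}^2$. The Jacobian there has eigenvalue $-1$ on $e_-$ and an eigenvalue in $(-1,1)$ on $e_+$.*

Each cell will store one variable $a_i$ as the amplitude of its alternating mode. Asymmetry will come from single classes driven by the clock, which we call *relays*. We identify a two-periodic signal with the vector of its values at even and odd times.

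**Lemma 3.5.** *For a positive two-periodic input $u=(u_0,u_1)$, the recursion $x(t+1)=F(x(t),u(t))$ has a unique two-periodic orbit $(x_0,x_1)$, and this orbit is linearly stable. Let $R(u)$ be the Jacobian of $u\mapsto(x_0,x_1)$. If $u_0\ne u_1$, then*
$$e_-^TR(u)R(2u)e_-\ \ne\ e_-^TR(2u)R(u)e_- .$$

Thus an alternating signal that passes through two relays has a gain that depends on its direction of travel.

#### *Realization of Vector Fields*

**Proposition 3.6.** *Let $\delta_*<\delta<1$, let $V$ be admissible, and let $\eta>0$. There are a block model, a compact set $K\subset(0,1)^q$ with a readout $\pi$, and $\tau\in(0,\eta]$ such that $T=\Pi^2$ satisfies*
$$T(K)\subset\operatorname{int}K,\qquad |\pi(Tx)-\pi(x)-\tau V(\pi(x))|<\tau\eta\quad(x\in K).\tag{3.3}$$

By compactness, (3.3) survives small uniform perturbations of $T$. Together with Lemma 2.1, this gives the main result.

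**Theorem 3.7.** *Let $\delta_*<\delta<1$, let $V$ be admissible, and let $\eta>0$. Take the block model and $K,\pi,\tau$ from Proposition 3.6. With high probability, for every $x\in[0,1]^n$ with $\bar x\in K$, the sequence*
$$y(t)=\pi\big(\overline{\Phi^{2t}(x)}\big)$$
*follows $V$ with step $\tau$ and accuracy $\eta$ for all $t\ge0$.*

**Corollary 3.8.** *Fix $\delta\in(\delta_*,1)$.*

a) *For every $\ell$ there are a connected simple undirected graph, a value of $\beta$, and a nonempty open set of initial states, none of whose orbits converges to a cycle of period at most $\ell$.*

b) *There are a connected simple undirected graph and a value of $\beta$ for which $\Phi$ has positive topological entropy.*

There is no conflict with the random-graph theorem of [1], where $\beta$ stays fixed as the degrees grow.

## 4 Analysis of the Exact Markov Chain

The chain is eventually absorbed in the all-healthy state. For an exponentially long time before that, it shows the behavior found in Section 3.

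**Theorem 4.1.** *Let $\eta>0$. In each case below there is $c>0$ such that, with high probability over $G_n$, the stated event has probability at least $1-e^{-cn}$.*

a) *Let $\delta\le\delta_*$, and take any block model with $\rho(B)>\delta$. There is $t_0$, independent of $n$, such that from any state with at least $\eta n$ infected nodes, $|\bar\xi(t)-x^*|\le\eta$ for all $t_0\le t\le e^{cn}$.*

b) *Let $\delta_*<\delta<1$, let $V$ be admissible, and take the block model of Proposition 3.6. From any state with $\bar\xi(0)\in K$, the sequence $\pi(\bar\xi(2t))$ follows $V$ with step $\tau$ and accuracy $\eta$ for all $t\le e^{cn}$.*

## 5 Summary and Conclusions

On dense block models with $\beta$ of order $1/n$, the recovery probability alone decides which behaviors are possible. Up to $\delta_*$, a supercritical epidemic settles. At every $\delta\in(\delta_*,1)$, a suitable network reproduces any admissible flow. There is no intermediate range in which period two is the only alternative to equilibrium.

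Our graphs depend on the target field, and we give no useful bound on their size. We do not determine the transition for fixed $\beta$ or bounded degrees. The endpoint $\delta=1$ also remains open, because the two gains in Lemma 3.5 are then equal.

## Appendix

**Proof of Lemma 2.1.** All edge probabilities are bounded below, so $G_n$ is connected with high probability. For $s\in\{\pm1\}^n$ and $x\in\{0,1\}^n$, Hoeffding's inequality gives
$$\mathbb P\big(s^T(A-\mathbb EA)x>2n^{3/2}\big)\le e^{-4n}.$$
By a union bound and convexity, with high probability $\|(A-\mathbb EA)x\|_1\le2n^{3/2}$ for all $x\in[0,1]^n$.

For $v$ in class $i$, we have $\Phi_v(x)=F(x_v,\beta(Ax)_v+O(1/n))$ and $\beta((\mathbb EA)x)_v=(B\bar x)_i+O(1/n)$. The function $F$ is affine in its first argument and $1$-Lipschitz in its second. Averaging over the class proves the claim. ∎

**Proof of Lemma 3.1.** Put $p_1=1-e^{-u}$ and $p_2=1-e^{-v}$. The function $F$ is nondecreasing in its input. Its slopes in $s$ at the inputs $u$ and $v$ are $\bar\delta-p_1$ and $\bar\delta-p_2$.

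*Case $p_1\le\bar\delta$.* Here $m=F(m,u)$, so $m=p_1/(p_1+\delta)$. If $p_2\le\bar\delta$, then $M=p_2/(p_2+\delta)$ and
$$\frac{1-m}{1-M}=1+\frac{p_2-p_1}{p_1+\delta}.$$
If $p_2>\bar\delta$, then $M=F(m,v)$, and Jensen's inequality gives
$$\frac{1-M}{1-m}=p_1+(1-p_1)e^{-(v-u)}\ge e^{-(1-p_1)(v-u)}.$$
Since $p_2-p_1\le e^{-u}(v-u)$ and $p_1+\delta\le1$, both subcases yield
$$L_1(M)-L_1(m)\le\frac{e^{-u}(v-u)}{p_1+\delta}=\frac{m(v-u)}{e^u-1}<L_1(m)\,\frac{v-u}{u}.$$
Finally, $L_\beta$ is a concave function of $L_1$ that vanishes at zero. Hence $L_\beta(M)/L_\beta(m)\le L_1(M)/L_1(m)<v/u$.

*Case $p_1>\bar\delta$.* Now $M=F(m,v)$ and $m=F(M,u)$. Solving these linear equations gives
$$\frac{M-m}{m}=\frac{\delta(p_2-p_1)}{p_1(1-p_2)+\bar\delta p_2}.$$
Let $\epsilon=1-\delta_*\le\bar\delta$. Since $1\le L_\beta'\le(1-\beta)^{-1}$,
$$\frac{L_\beta(M)}{L_\beta(m)}\le1+\frac{\delta_*(p_2-p_1)}{p_1(1-p_2)+\epsilon p_2}=\frac{p_2(1-p_1)+\epsilon p_1}{p_1(1-p_2)+\epsilon p_2}.$$
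Put $\omega(s)=1/(1-e^{-s})$ and $\chi(s)=s(\omega(s)-1)$. The last fraction is less than $v/u$ exactly when
$$\chi(u)-\chi(v)<\epsilon\big(v\omega(u)-u\omega(v)\big).\tag{A.1}$$
The definition of $\delta_*$ says that $\delta_*(\omega-s\omega')\le2\omega-1$ for all $s>0$. Equivalently, $-\chi'\le\epsilon(\omega-s\omega')$. Integration by parts gives
$$\chi(u)-\chi(v)\le\epsilon\Big(2\int_u^v\omega-v\omega(v)+u\omega(u)\Big).$$
As $\omega$ is strictly convex, $2\int_u^v\omega<(v-u)(\omega(u)+\omega(v))$. This proves (A.1). ∎

**Proof of Theorem 3.2.** Write $U_i(x)=\sum_jB_{ij}L_\beta(x_j)$. To a box $\prod_i[m_i,M_i]$ associate the box
$$\prod_iF\big([m_i,M_i]\times[U_i(m),U_i(M)]\big).$$
This operation is continuous and preserves inclusion. The new box contains the image of the old one under $\Psi$.

Let $z$ be a sufficiently small positive Perron vector of $B$. Then $F(\cdot,U_i(z))$ is increasing, and $F(z_i,U_i(z))>z_i$ because $\rho(B)>\delta$. The iterates of the box $\prod_i[z_i,1]$ are therefore nested. They converge to a box $\prod_i[m_i,M_i]$ that the operation fixes.

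Suppose that $r=\max_iL_\beta(M_i)/L_\beta(m_i)>1$, with the maximum attained at $i$. Then $U_i(M)/U_i(m)\le r$. If $U_i(m)<U_i(M)$, this contradicts Lemma 3.1. If the two inputs are equal, then $m_i=M_i$ because $|\partial_sF|<1$, which is again a contradiction.

The limit box is thus a point $x^*$, which attracts the initial box uniformly. It lies in the interior of that box, so it is stable. Decreasing $z$ enlarges the box and hence does not change $x^*$. By irreducibility and $\delta<1$, every nonzero state becomes strictly positive within a fixed number of steps. Every compact set of nonzero states therefore enters one of these boxes. ∎

**Proof of Lemma 3.3.** We use the following observation repeatedly. Let $\Omega$ be a trapping region for $W$, and consider an extension
$$\dot z=W(z)+O(|r|),\qquad \dot r=-\Lambda r+O(1),\tag{A.2}$$
where the bounds hold on $\Omega\times\{|r|\le1\}$ and do not depend on $\Lambda$. For a large constant $C$ and all large $\Lambda$, the set $\Omega\times\{|r|\le C/\Lambda\}$ is a trapping region. On it, $\dot z=W(z)+O(1/\Lambda)$. The projection to $\Omega$ has the continuous right inverse given by $r=0$. Only finitely many extensions will be made, so their total error can be kept below any given bound.

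By the Weierstrass theorem, start with an admissible polynomial field close to $V$ and the trapping region $\mathbb B$. Suppose that a monomial of degree at least three contains the factor $z_iz_j$. Replace this factor, in that monomial, by a new variable $z'$ with $\dot z'=-\Lambda(z'-z_iz_j)$. This is (A.2) with $r=z'-z_iz_j$. After finitely many such steps, the field has degree at most two.

The $k$th powers of affine functions span the polynomials of degree at most $k$. We can therefore write the field as $W(z)=E\,\ell(z)^k$, where $E$ is a matrix, $\ell$ is an affine map, and powers are taken entrywise. Introduce variables $a,v$, and put
$$z=v+\kappa^{-1}Ea,\qquad r=a-\ell(z).$$
This is an invertible affine change of coordinates. Consider the system
$$\dot a=\kappa a^k-\Lambda r,\qquad \dot v=\kappa^{-1}\Lambda Er+\kappa\nu^{k-1}v^k .$$
For $\nu=0$ it gives $\dot z=E(\ell(z)+r)^k$ and $\dot r=-\Lambda r+O(1)$, which is (A.2). Choose $\Lambda$ large, and then $\nu>0$ small enough to preserve the strict inequalities. In the variables $(a,\nu v)$ the system has the form (3.2). The original coordinates are affine functions of these variables. ∎

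**Proof of Lemma 3.4.** Choose $u>0$ with $\delta>2\sinh u/(e^u+u-1)$, and put
$$p=1-e^{-u},\quad s_*=\frac p{p+\delta},\quad \alpha=e^{-u}-\delta,\quad\lambda=(1-s_*)e^{-u}.$$
For $0<w\le w_1:=u/s_*$ and $\theta=u-ws_*$, the point $(s_*,s_*)$ is fixed. Its eigenvalues on $e_\pm$ are $\alpha\pm\lambda w$. We have $\lambda w_1=\delta u/(e^u-1)<1$, and the choice of $u$ is equivalent to $\alpha-\lambda w_1<-1$. Hence $-1<\alpha<0$, which gives $\bar\delta<s_*<p$.

Let $\phi(s)=\delta-e^{-ws-\theta}$. The concave function $\phi(s)+\bar\delta-s$ is nonnegative at $0$ and positive at $s_*$. Thus $\phi(\bar\delta)>0$. Following $P_{w,\theta}$ by an exchange of coordinates gives
$$\Theta(x,y)=\big(\bar\delta+(1-y)\phi(x),\ \bar\delta+(1-x)\phi(y)\big),\qquad\Theta^2=P_{w,\theta}^2 .$$
Define
$$\Gamma(s)=1-\frac{s-\bar\delta}{\phi(s)},\qquad \Delta(s)=s-\Gamma(\Gamma(s)),\qquad Z(s)=(s,\Gamma(s)).$$
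Every fixed point of $\Theta$ in $[\bar\delta,1]^2$ lies on the curve $Z$, and
$$\Theta(Z(s))=Z(s)-\big(0,\ \Delta(s)\,\phi(\Gamma(s))\big).\tag{A.3}$$
By concavity of $\phi$, the function $\Gamma$ is strictly decreasing on $[\bar\delta,1]$. Also $\Gamma(\bar\delta)=1$, $\Gamma(s_*)=s_*$ and $\Gamma(1)<0$. Let $s_1\in(s_*,1)$ satisfy $\Gamma(s_1)=\bar\delta$. Then $\Delta$ is analytic near $[s_*,s_1]$, and $\Delta(s_1)=s_1-1<0$. Its zeros in this interval are therefore isolated.

a) Take $w=w_1$, so that $\theta=0$. Then $\Gamma'(s_*)=(1-\lambda w_1)/\alpha\in(-1,0)$, so $\Delta>0$ just to the right of $s_*$. Hence $\Delta$ changes from positive to negative at some $c_0\in(s_*,s_1)$. Put $c_1=\Gamma(c_0)\in(\bar\delta,s_*)$.

Order the plane by increasing $x$ and decreasing $y$. On $(\bar\delta,1)^2$, the Jacobian of $\Theta$ has positive diagonal and negative off-diagonal entries. Thus $\Theta$ sends distinct ordered points to points that are strictly ordered in both coordinates. Take $s<c_0<s'$ close to $c_0$. By (A.3), $\Theta$ moves $Z(s)$ up and $Z(s')$ down in this order. Hence $\Theta^2$ maps the rectangle with these two corners into its interior.

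b) Take $w=(1+\alpha)/\lambda<w_1$, so that $\theta>0$. The eigenvalues of $P_{w,\theta}$ are $-1$ and $1+2\alpha\in(-1,1)$. Those of $\Theta$ are $1$ and $1+2\alpha$, so $\Theta+\mathrm{id}$ is locally injective. If $\Theta^2x=x$, then $x$ and $\Theta x$ have the same image under $\Theta+\mathrm{id}$. Nearby fixed points of $\Theta^2$ are therefore fixed by $\Theta$. By (A.3) they correspond to zeros of $\Delta$, and $s_*$ is an isolated zero. ∎

**Proof of Lemma 3.5.** Put $Q_t=e^{-u_t}$, $\alpha_t=Q_t-\delta$ and $D=1-\alpha_0\alpha_1$. The recursion is $1-x(t+1)=\delta+\alpha_t(1-x(t))$, with $|\alpha_t|<1$. Its unique two-periodic orbit is stable and is given by
$$1-x_0=\delta(1+\alpha_1)/D,\qquad 1-x_1=\delta(1+\alpha_0)/D.$$
With $\lambda_t=(1-x_t)Q_t$, differentiation gives
$$R=\frac1D\begin{pmatrix}\alpha_1\lambda_0&\lambda_1\\ \lambda_0&\alpha_0\lambda_1\end{pmatrix}.$$
Writing $Q=Q_0Q_1$ and $\varrho=\delta(Q_1-Q_0)/D^2\ne0$, we obtain
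$$e_-^TRe_+=\varrho\,(Q+1-\delta^2),\qquad e_+^TRe_-=\varrho\,(Q-\bar\delta^2).$$
Let primes denote the same quantities for the input $2u$, so that $Q'=Q^2\ne Q$. Inserting $I=(e_+e_+^T+e_-e_-^T)/2$ between the factors gives
$$e_-^T(R'R-RR')e_-=\bar\delta\,\varrho\varrho'\,(Q-Q')\ne0 .\qquad∎$$

**Proof of Proposition 3.6.** We first allow each class an outside two-periodic input, called its *bias*, from the open cone
$$\mathcal C=\{w'(c_0,c_1)+w''(c_1,c_0):w',w''>0\}.$$
This cone contains all positive constant signals. In Step 4 the biases are supplied by the clock.

*Step 1: One cell.* Let $P$ be the cell of Lemma 3.4(b), and call $(x_+-x_-)/2$ its *amplitude*. By the analytic implicit function theorem, there is a unique local curve $\gamma_0(a)$ through $(s_*,s_*)$, parametrized by amplitude, on which
$$P^2(\gamma_0(a))-\gamma_0(a)=g(a)e_-$$
for a scalar analytic function $g$. We have $g(0)=g'(0)=0$. Also $g\not\equiv0$, since the fixed point is isolated. Hence
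$$g(a)=\kappa a^k+O(a^{k+1}),\qquad k\ge2,\ \kappa\ne0.$$
Apply Lemma 3.3 with these $k$ and $\kappa$ to obtain $N,J,h,\Omega$ and a readout $\pi_0$.

Take $N$ cells, with classes $i^\pm$ and amplitudes $a_i$. In the linearization at $(s_*,s_*)$, extra two-periodic inputs $v_\pm\in\mathbb R^2$ to the classes $i^\pm$ change $a_i$ over two steps by
$$-\tfrac\lambda2\,e_-^T(v_+-v_-).\tag{A.4}$$
Here $\lambda>0$ is as in the proof of Lemma 3.4.

*Step 2: Couplings.* We describe links that feed weakly into the cells. To each link we assign a matrix by evaluating (A.4) on the two-periodic linearized motion in which $i^\pm$ deviates from $s_*$ by $\pm a_ie_-$.

A *direct link* of strength $c>0$ joins two cell classes with weight $c$ in both directions. If it joins $i^+$ to $j^\pm$ with $j\ne i$, it contributes $\mp\lambda c$ to the entries $(i,j)$ and $(j,i)$. A link from $i^+$ to itself contributes $-\lambda c$ to the entry $(i,i)$, and a link between $i^+$ and $i^-$ contributes $2\lambda c$. Direct links therefore produce every symmetric matrix.

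A *relay link* between cells $i\ne j$ uses two new classes. The first receives weight $\mu$ from $i^+$, the second receives weight $\mu$ from $j^+$, and each receives weight $\mu$ from the other. In return, $i^+$ receives weight $c\mu$ from the first and $j^+$ receives weight $c\mu$ from the second.

Fix $u\in\mathcal C$ with $u_0\ne u_1$. Choose the biases of the two relays so that, with the cells held at $s_*$, they have a two-periodic orbit with total inputs $u$ and $2u$. For small $\mu>0$, these biases lie in $\mathcal C$ and the orbit is linearly stable. The two-periodic linearized deviations of the relays solve
$$X_1=\mu R(u)(a_ie_-+X_2),\qquad X_2=\mu R(2u)(a_je_-+X_1).$$
By (A.4), the matrix of this link is supported on $\{i,j\}^2$. Its $(i,j)$ entry minus its $(j,i)$ entry equals
$$-\tfrac\lambda2\,c\mu^3\Big(e_-^T\big[R(u)R(2u)-R(2u)R(u)\big]e_-+O(\mu)\Big).$$
By Lemma 3.5 we can fix $\mu$ so that this is nonzero. Varying $c$ and exchanging $i$ and $j$ gives either sign and any size. We can thus match the antisymmetric part of $J$ with relay links, and then correct the symmetric part with direct links. Fix links whose matrices sum to $J$.

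For small $\zeta>0$, put $\tau=\zeta^{k-1}$ and make three adjustments.

- Multiply every link weight that enters a cell by $\tau$.
- Subtract from each cell's bias the input that these links deliver on the reference orbit, where the cells are at $s_*$ and the relays are on the orbits chosen above.
- Add $-\zeta^k\lambda^{-1}h_ie_-$ to the bias of $i^+$.

The cell biases are then $(\theta,\theta)+O(\tau)$, so they lie in $\mathcal C$. Let $T_\zeta$ be the resulting map from one even time to the next.

*Step 3: An invariant set.* Under $T_0$ the cells are autonomous and drive the relays. Let $x^\circ$ be the fixed point of $T_0$ given by the reference orbit, and let $a(x)\in\mathbb R^N$ be the vector of amplitudes.

The matrix $DT_0(x^\circ)$ is block triangular. It has an $N$-dimensional eigenspace $E_c$ for the eigenvalue $1$, which consists of the periodic motions used in Step 2. On the invariant complement $\ker a$, it contracts a suitable norm by a factor $\vartheta<1$.

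The implicit function theorem gives an analytic map $\gamma$ near $0\in\mathbb R^N$ with
$$\gamma(0)=x^\circ,\qquad a(\gamma(z))=z,\qquad T_0\gamma(z)-\gamma(z)\in E_c .$$
Its derivative at $0$ has range $E_c$. By uniqueness, its component in cell $i$ is $\gamma_0(z_i)$. Hence $a_i(T_0\gamma(z))=z_i+g(z_i)$, and $T_0\gamma(z)-\gamma(z)=O(|z|^k)$. Define
$$K_\zeta=\{\gamma(\zeta z)+r:\ z\in\Omega,\ r\in\ker a,\ \|r\|\le C\zeta^k\}.$$
For $x=\gamma(\zeta z)+r$ in this set,
$$T_0x=T_0\gamma(\zeta z)+DT_0(x^\circ)r+O(\zeta^{k+1}).$$
At times $0$ and $1$, the deviation from the reference orbit is the periodic linearized motion with amplitudes $\zeta z$, up to $O(\zeta^2)$. The extra inputs under $T_\zeta$ are therefore $O(\zeta^k)$. Their effect on the amplitudes is given by (A.4), up to $O(\zeta^{k+1})$. Writing $T_\zeta x=\gamma(\zeta z')+r'$ with $r'\in\ker a$, we obtain
$$z'=z+\tau\big(\kappa z^k+Jz+h+O(\zeta)\big),\qquad \|r'\|\le\vartheta\|r\|+C_0\zeta^k+O(\zeta^{k+1}).$$
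The error terms may depend on $C$, but $C_0$ does not.

Choose $C>C_0/(1-\vartheta)$, and then $\zeta$ small. We get $\|r'\|<C\zeta^k$. Since $\Omega$ is a trapping region for (3.2), we also get $z'\in\operatorname{int}\Omega$. Thus (3.3) holds for $T_\zeta$ and $K_\zeta$, with $\tau\le\eta$ and the readout $\pi(x)=\pi_0(a(x)/\zeta)$. Fix this $\zeta$.

*Step 4: An undirected network.* Add the two classes of the clock. By the definition of $\mathcal C$, every bias can be replaced by positive weights from these classes. Let $K$ be the product of $K_\zeta$ with a neighborhood from Lemma 3.4(a). If this neighborhood is small enough, (3.3) still holds.

Give each cell class size $1$, and each class of a relay link of strength $c$ size $c\tau$. All weights among these classes then satisfy (2.5). Give both clock classes size $S$. Whenever class $j$ receives weight $w'$ from a clock class, let that clock class receive weight $w'\sigma_j/S$ from $j$. Now (2.5) holds for all pairs.

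Finally, add $\epsilon\sigma_j$ to every entry $B_{ij}$, and normalize the sizes. This preserves (2.5) and makes $B$ positive. For large $S$, and then small $\epsilon>0$, these changes are small enough to preserve (3.3). ∎

**Proof of Theorem 3.7.** By Lemma 2.1 and the Lipschitz continuity of $\Pi$, we have $\overline{\Phi^2(x)}=\Pi^2(\bar x)+O(n^{-1/2})$ uniformly in $x$. Both parts of (3.3) hold with a positive margin. For large $n$, the condition $\bar x\in K$ therefore implies $\overline{\Phi^2(x)}\in K$ and one step of (3.1). Induction completes the proof. ∎

**Proof of Corollary 3.8.** a) Apply Theorem 3.7 to the planar field given in polar coordinates by $\dot r=r(1-4r^2)$, $\dot\varphi=1$. For small $\eta$, a sequence satisfying (3.1) that starts in the annulus $1/4<r<3/4$ stays there. Its angle increases by between $\tau/2$ and $2\tau$ at each step. For $1\le s\le1/\tau$, the distance $|y(t+s)-y(t)|$ is thus bounded away from zero. This excludes convergence to a cycle of period $s$.

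Take $\eta\le1/\ell$. The states with $\bar x\in\operatorname{int}K$ and $\pi(\bar x)$ in the annulus form an open set, which is nonempty by (3.3).

b) Choose a smooth admissible field in $\mathbb R^3$ that contains a suspension of Smale's horseshoe [16]. That is, the field points into a solid torus, circulates in it with constant angular speed, and has the horseshoe map $\mathcal H$ as its return map on a cross-section. The section contains a square with two disjoint horizontal strips $S_0,S_1$. The map $\mathcal H$ stretches each strip past the top and bottom of the square, away from its sides.

Interpolate $y(t)$ linearly, and let $Y_m(x)$ be its $m$th intersection with the section. For small $\eta$, the interpolated path stays in the torus and crosses the section transversally. Thus $Y_m$ is continuous in $x$. By Grönwall's inequality, $|Y_{m+1}-\mathcal H(Y_m)|$ is uniformly small.

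We now use the crossing argument of [17]. Lift a vertical segment across the square to $K$ by the right inverse of $\pi$, and then to a path of states that are constant on classes. Suppose that $Y_m$ crosses the square vertically along some subpath. For either $j\in\{0,1\}$, it crosses $S_j$ along a smaller subpath. Along a part of that subpath, $Y_{m+1}$ crosses the square vertically.

By induction, every binary word of length $m$ occurs as an itinerary. Since the strips are disjoint and the crossings are uniformly transversal, orbits with different words are separated by a fixed distance at some time $O(m/\tau)$. There are $2^m$ such orbits, so the topological entropy is positive. ∎

**Proof of Theorem 4.1.** Given $\xi(t)$, the coordinates of $\xi(t+1)$ are independent with mean $\Phi(\xi(t))$. Fix $\epsilon>0$. By Lemma 2.1, Hoeffding's inequality and a union bound, there is $c>0$ such that, with probability at least $1-e^{-cn}$,
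$$|\bar\xi(t+1)-\Pi(\bar\xi(t))|\le\epsilon\qquad\text{for all }t\le2e^{cn}+1.\tag{A.5}$$

For a), choose a compact set of nonzero states that contains all allowed values of $\bar\xi(0)$ for large $n$. Require it also to contain a ball of radius $\eta'\le\eta$ about $x^*$. By Theorem 3.2, there is $t_0\ge1$ such that $\Pi^t$ maps this set to within $\eta'/2$ of $x^*$ for all $t\ge t_0$. For small $\epsilon$, (A.5) gives $|\bar\xi(t)-x^*|\le\eta'$ for $t_0\le t\le2t_0$. Restarting at successive multiples of $t_0$ proves the claim.

For b), (A.5) gives $\bar\xi(2t+2)=\Pi^2(\bar\xi(2t))+O(\epsilon)$. Choose $\epsilon$ small compared with the margins in (3.3), and use the induction from the proof of Theorem 3.7. ∎
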